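# Sharp Large Deviations of Stationary Multivariate Gaussian Extrema

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine sharp tail asymptotics for the component-wise maximum of $n$ consecutive terms of a centred stationary Gaussian sequence in $\mathbb R^d$ with unit variances. The dimension is arbitrary but fixed, the covariances tend to zero, and covariance matrices may be singular. For thresholds $u\sqrt{\log n}$ with all $u_j>\sqrt2$, we find an explicit asymptotic formula and the conditional law of the times of the maxima, provided that the covariances between different coordinates are $o(1/\sqrt{\log t})$ at lag $t$. The autocovariances may decay arbitrarily slowly, and the $o$ cannot be replaced by $O$. If all covariances are $O(1/\log t)$, the formula extends to every $u\in\mathbb R^d$. Positive thresholds of larger order are treated when the rescaled cross-covariances converge.

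For independent bivariate vectors, these results solve two problems posed by van der Hofstad and Honnappa.

## 1. Introduction

The occupancies of a heavily loaded network of infinite-server queues are approximately Gaussian [6], and successive observations of such a network are dependent. We therefore study a centred stationary Gaussian sequence $(X_i)_{i\in\mathbb Z}$ in $\mathbb R^d$, scaled to have unit variances. Put $R_{jl}(t)=\mathbb E[X_0^{(j)}X_t^{(l)}]$. Our standing assumption is
$$r(s):=\max_{j,l}\sup_{|t|\ge s}|R_{jl}(t)|\to0\qquad(s\to\infty).\tag{1}$$
With $\bar X_n$ the component-wise maximum of $X_1,\dots,X_n$, we want to find
$$P_n:=\mathbb P(\bar X_n>a_nu)$$
up to a factor $1+o(1)$.

Van der Hofstad and Honnappa [8] treat independent vectors with $d=2$. For $a_n=\sqrt{\log n}$ and $u_1,u_2>\sqrt2$, they identify $\lim\log P_n/\log n$ as the larger of two exponents. These correspond to the two maxima being attained at one index or at two. They ask for the sharp asymptotics, and for the behaviour of the indices when the exponents coincide. We answer both questions, in every dimension and with dependence in time.

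The answers are sums over *patterns*. A pattern $c$ splits the coordinates into $k(c)$ blocks. Maxima in the same block occur at fixed lags from each other, and different blocks occur far apart. Each pattern has a cost $Q(c)$, given by a quadratic program. A pattern of finite cost also has an integer order $m(c)$ and a constant $K(c)$, given by a finite-dimensional integral.

**Case 1: The right scale.** Let $a_n=\sqrt{\log n}$ and $J(u)=\max_c\{k(c)-Q(c)\}$. Suppose that all $u_j>\sqrt2$ and that $R_{jl}(t)=o(1/\sqrt{\log|t|})$ for $j\ne l$. Our main result, Theorem 2, states that
$$P_n\sim n^{J(u)}\sum_{c\in\mathcal C^\star}K(c)Z_n(c)(\log n)^{-m(c)/2}.\tag{2}$$
Here $\mathcal C^\star$ is the finite set of maximising patterns, and $Z_n(c)$ is an explicit average that accounts for the interaction between blocks. If $R_{jl}(t)\log t$ converges for all $j\neq l$, then (2) reduces to $Kn^{J(u)}(\log n)^{-b/2}$ with $K>0$. Coordinates with $u_j<\sqrt2$ can be deleted, and $u_j=\sqrt2$ is allowed when $r(s)=O(1/\log s)$.

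**Case 2: Larger scales.** Let $a_n\gg\sqrt{\log n}$ and $u>0$. Theorem 3 gives the analogue of (2) when $a_n^2R_{jl}(nx)$ converges for $j\ne l$. The rescaled positions of the blocks then follow a Gibbs law.

On both scales, Theorem 1 gives the leading order under (1) alone. When the thresholds exceed the typical size of the maxima, it also gives a sharp but less explicit formula, with no rate assumption.

**Related literature.** Besides [8], the closest work is the December 2026 erratum of Honnappa, Pasupathy and Jaiswal [9]. It announces, with proof deferred, the logarithmic asymptotics for independent nondegenerate vectors in any dimension, as a maximum over partitions of the coordinates. It allows convex target sets, whereas we consider only orthants. Our patterns add lags to those partitions, and our results go beyond logarithmic accuracy. Zapata [14] studies large deviations of scalar Gaussian maxima under another normalisation.

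Typical fluctuations of dependent Gaussian maxima are described by Berman [3], Mittal and Ylvisaker [10] and, for vectors, Amram [2]. There the Gumbel limit can fail when the autocovariances decay like $1/\log t$, while their rate of decay plays no role in (2) when all $u_j>\sqrt2$. In continuous time, exact component-wise asymptotics are known for bivariate fields on fixed domains [15] and for planar Brownian motion with drift [5]. Simultaneous excursions are surveyed in [4].

Lemma 1 is a perturbed form of the Gaussian tail asymptotics of Savage [12] and Hashorva and Hüsler [7]. The lower bound (14) uses the harmonic mean identity, see Aldous [1]. The splitting argument in Lemma 2 is an elementary relative of the compactification of Mukherjee and Varadhan [11].

**Notation and setting.** Inequalities between vectors hold coordinate by coordinate. We write $[n]=\{1,\dots,n\}$, $\Psi$ for the standard normal tail, and often $a$ for $a_n$. Set $\theta=1$ in Case 1 and $\theta=0$ in Case 2, so that $n=e^{a^2(\theta+o(1))}$. Unless stated otherwise, $u>0$. Constants $C$ may depend on $R$, $u$ and the pattern, but not on $n$, on index vectors, or on the cut-offs $L,M$ below.

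For $\mathbf i\in\mathbb Z^d$, let $\Sigma_{\mathbf i}$ be the covariance matrix of $(X_{i_j}^{(j)})_{j\le d}$, and let
$$A_{\mathbf i}=\{X^{(j)}_{i_j}>a_nu_j\text{ for all }j\}.$$
Let $I^\star\in[n]^d$ be the vector of times at which the maxima are attained. It is almost surely unique, since $R_{jj}(t)=1$ for some $t\ne0$ would contradict (1).

A *pattern* $c$ is a partition of $[d]$ into blocks $B_1,\dots,B_k$, ordered by their least elements, together with lags $\tau_j\in\mathbb Z$ such that $\tau_{\min B_p}=0$. Write $p(j)$ for the block containing $j$. Define
$$U(c,M)=\{\mathbf i:\ i_j=s_{p(j)}+\tau_j\text{ for some }s\in\mathbb Z^k\text{ with }|s_p-s_q|\ge M\text{ for }p\ne q\},$$
and $U_n(c,M)=U(c,M)\cap[n]^d$. Since $s_p=i_{\min B_p}$, we have $|U_n(c,M)|\le n^k$, with asymptotic equality if $M=o(n)$.

Let $(Y_{p,t})_{t\in\mathbb Z}$, $p\le k$, be independent copies of $X$. We call $(p,t,j)$ a *site*, and we call the sites $(p(j),\tau_j,j)$ *marked*. Let $Y_c=(Y^{(j)}_{p(j),\tau_j})_{j\le d}$, with covariance matrix $\Sigma_c$. By (1), $\Sigma_{\mathbf i}\to\Sigma_c$ uniformly on $U(c,M)$ as $M\to\infty$. The *cost* of $c$ is
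$$Q(c)=\sup_{w\ge0}\{w^Tu-\tfrac12w^T\Sigma_cw\}=\min\{\tfrac12\mathbb E[H^2]:\ \mathbb E[HY_c]\ge u\}\in(0,\infty].\tag{3}$$
Here $H$ ranges over the linear span of the $Y^{(j)}_{p,t}$, and the equality is quadratic programming duality. If $Q(c)<\infty$, the supremum is attained at some $w$, and $H=w^TY_c$ is the unique minimiser. A site is then called *high* if
$$\mathbb E[HY^{(j)}_{p,t}]\ge u_j.$$
Marked sites are high, and by (1) there are finitely many high sites.

Finally, put $J=J(u)=\sup_c\{\theta k(c)-Q(c)\}$, and call $c$ *optimal* if it attains $J$. The pattern with $d$ blocks has cost $|u|^2/2$, so $J$ is finite.

## 2. Right-scale asymptotics

The results that precede Theorem 2 hold on both scales, except for Remark 1, and are used again in Section 3. We begin with one Gaussian vector.

Let $D=\{x\in\mathbb R^N:\langle v_j,x\rangle\ge u_j,\ j\le d\}$ be non-empty, and let $h$ be its point of least norm. Define
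$$T=\{x:\langle v_j,x\rangle\ge0\text{ whenever }\langle v_j,h\rangle=u_j\},\qquad F=T\cap h^\perp,\qquad E=F^\perp,\qquad m=\dim E.$$
For a polyhedron $D'\subseteq D$, put
$$\kappa(D')=(2\pi)^{-N/2}\int_{E^\perp}\!\int_E\chi(y,z)\,e^{-|y|^2/2-\langle h,z\rangle}\,dz\,dy,\qquad \chi(y,z)=\lim_{a\to\infty}\mathbf 1\{ah+y+z/a\in aD'\}.\tag{4}$$
The limit exists because each constraint reads $\alpha a+\beta+\gamma/a\ge0$, which is eventually true or eventually false.

**Lemma 1** (Dilated polyhedra). *Let $\xi$ be centred Gaussian with covariance $S=\mathrm{Id}+\Delta$, and let $Q_S=\min_{x\in D}\frac12x^TS^{-1}x$.*

*(a) We have $0<\kappa(D)<\infty$. If $a\to\infty$, $\Delta\to0$ and $a\Delta h\to0$, then*
$$\mathbb P(\xi\in aD')=(\kappa(D')+o(1))\,a^{-m}\exp\{-\tfrac12a^2|h|^2+\tfrac12a^2h^T\Delta h\}.\tag{5}$$

*(b) For all sufficiently small $\Delta$ and large $a$,*
$$C^{-1}a^{-m}e^{-a^2(|h|^2/2+C\|\Delta\|)}\le\mathbb P(\xi\in aD)\le Ca^{-m}e^{-a^2Q_S}.\tag{6}$$

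*Proof.* We have $D\subseteq h+T$, $h\in E$, and $\langle h,\cdot\rangle\ge0$ on $T$. Let $\Pi$ be the orthogonal projection onto $E$. The cone $T$ has finitely many generators, and $\Pi$ annihilates those orthogonal to $h$. Hence there is $\varepsilon>0$ with
$$\langle h,x\rangle\ge\varepsilon|\Pi x|\qquad(x\in T).\tag{7}$$

(a) Substitute $x=ah+e$, where $e=y+z/a$, $y\in E^\perp$ and $z\in E$. The Jacobian is $a^{-m}$. Writing $x=aSh+(e-a\Delta h)$ gives
$$x^TS^{-1}x=a^2|h|^2-a^2h^T\Delta h+2\langle h,z\rangle+(e-a\Delta h)^TS^{-1}(e-a\Delta h).$$
The last term tends to $|y|^2$, and is eventually at least $|y|^2/4-1$ for all $y,z$. If $x\in aD$, then $e\in T$, so $\langle h,z\rangle\ge\varepsilon|z|$ by (7). Dominated convergence proves (5) and $\kappa(D)<\infty$.

For positivity, take $y$ in the relative interior of $F$ and $z=\Pi x$ with $x\in T$. For large $a$,
$$y+z/a=\big(y-(x-\Pi x)/a\big)+x/a\in F+T\subseteq T,$$
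so $\chi(y,z)=1$ when $D'=D$. Since $u>0$, the point $h$ is interior to $T$. These pairs $(y,z)$ therefore form a set of positive measure.

(b) Put $\lambda=\|S^{-1}\|^{1/2}=1+O(\|\Delta\|)$. Comparing densities bounds $\mathbb P(\xi\in aD)$ from below by a constant times the standard Gaussian measure of $\lambda aD$. Part (a) with $\Delta=0$ gives the lower bound.

For the upper bound, let $h'$ attain $Q_S$ and put $g=S^{-1}h'$. Since $|h'-h|^2\le|h'|^2-|h|^2=O(\|\Delta\|)$, both $h'$ and $g$ tend to $h$ as $\Delta\to0$. Thus, for small $\Delta$, constraints that are slack at $h$ are slack at $h'$. Optimality of $h'$ then gives $\langle g,\cdot\rangle\ge0$ on $T$, and also $\langle g,h-h'\rangle\ge0$.

It follows that $\langle g,\cdot\rangle\ge\frac12\langle h,\cdot\rangle$ on $T$ for small $\Delta$. Indeed, we have just seen this for the generators orthogonal to $h$, and for the others it follows from $g\to h$. By (7), every $x\in aD$ now satisfies
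$$\langle g,x-ah'\rangle\ge\langle g,x-ah\rangle\ge\tfrac\varepsilon2|\Pi(x-ah)|.$$
Expanding the quadratic form around $ah'$, we obtain
$$\tfrac12x^TS^{-1}x\ge a^2Q_S+\tfrac{\varepsilon a}2|\Pi(x-ah)|+\tfrac14|(\mathrm{Id}-\Pi)(x-ah')|^2.$$
Integration over $E\oplus E^\perp$ completes the proof. ∎

We now apply the lemma to a pattern $c$ of finite cost. For each $p$, fix an orthonormal basis of the span of $\{X_t^{(j)}:(p,t,j)\text{ high}\}$. Given $\mathbf i\in U(c,M)$, shift the $p$-th basis by $s_p$ in time, and concatenate the shifted bases into a vector $\xi$. Then
$$X^{(j)}_{s_p+t}=\langle v_{p,t,j},\xi\rangle$$
at every high site, with vectors $v_{p,t,j}$ that do not depend on $\mathbf i$. The covariance of $\xi$ is $\mathrm{Id}+\Delta$, where $\Delta$ has zero diagonal blocks and $\|\Delta\|\le Cr(M-C)$.

Let $v_j$ be the vectors of the marked sites, and let $D$ be the corresponding polyhedron. Let
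$$D'=D\cap\{x:\langle v_j,x\rangle\ge\langle v_{p,t,j},x\rangle\text{ for all high }(p,t,j)\}.$$
Up to a null set, $A_{\mathbf i}=\{\xi\in aD\}$. We define
$$m(c)=m,\qquad\kappa(c)=\kappa(D),\qquad K(c)=\kappa(D').$$
These do not depend on the bases. The choice $\Delta=0$ describes the independent copies $Y$, so
$$\mathbb P(Y_c>au)\sim\kappa(c)a^{-m(c)}e^{-a^2Q(c)}.\tag{8}$$
Suppose, for example, that $\Sigma_c$ is invertible, that $\Sigma_c^{-1}u>0$, and that only the marked sites are high. Then $w=\Sigma_c^{-1}u$ and $F=\{0\}$, and (4) gives
$$m(c)=d,\qquad K(c)=\kappa(c)=\big((2\pi)^{d/2}\sqrt{\det\Sigma_c}\;w_1\cdots w_d\big)^{-1}.\tag{9}$$

In general $h=\sum_jw_jv_j$, so that $\frac12|h|^2=Q(c)$ and
$$\tfrac12h^T\Delta h=V_c(\mathbf i):=\sum_{j,l:\,p(j)<p(l)}w_jw_lR_{jl}(i_l-i_j).\tag{10}$$
Moreover, $Q_S$ is the cost $Q(\mathbf i)$ of the one-block pattern with lags $i_j-i_1$. For large $M$ and $a$, and all $\mathbf i\in U(c,M)$, (6) therefore becomes
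$$C^{-1}a^{-m(c)}e^{-a^2(Q(c)+Cr(M-C))}\le\mathbb P(A_{\mathbf i})\le Ca^{-m(c)}e^{-a^2Q(\mathbf i)}.\tag{11}$$

We also use the Chernoff bound $\mathbb P(A_{\mathbf i})\le\exp\{-a^2(w^Tu-\frac12w^T\Sigma_{\mathbf i}w)\}$, valid for every $w\ge0$. For any pattern $c$, of finite cost or not, and any $b<Q(c)$, it gives an $M$ such that
$$\mathbb P(A_{\mathbf i})\le e^{-a^2b}\qquad(\mathbf i\in U(c,M)).\tag{12}$$

In Case 1, let $\mathcal C^\star$ be the set of optimal patterns. In Case 2, say that $c'$ *dominates* $c$ if both are optimal, $k(c')>k(c)$ and $m(c')\le m(c)$, and let $\mathcal C^\star$ be the set of undominated optimal patterns.

**Lemma 2** (The variational problem).

*(a) For any choice of numbers $M_c$, finitely many of the sets $U(c,M_c)$ cover $\mathbb Z^d$.*

*(b) The set $\mathcal C^\star$ is finite and non-empty. In Case 2, every other optimal pattern is dominated by a member of $\mathcal C^\star$.*

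*Proof.* (a) Suppose not. Enumerate the patterns, and choose $\mathbf i^\nu$ outside the first $\nu$ sets. Along a subsequence, each difference $i^\nu_j-i^\nu_l$ is constant or diverges in absolute value. Grouping the coordinates with constant differences defines a pattern $c$, and $\mathbf i^\nu\in U(c,M_c)$ eventually. This is a contradiction.

(b) Let $(c_\nu)$ be a sequence of distinct patterns. Pass to a subsequence with a fixed partition, and apply the same grouping to the lags within each block. Some difference must diverge. We thus obtain a pattern $c'$ with $k(c')>k(c_\nu)$ and $\Sigma_{c_\nu}\to\Sigma_{c'}$. By (3), the cost is lower semicontinuous in the covariance matrix, so $Q(c')\le\liminf Q(c_\nu)$. Applied to a maximising sequence, this shows that $J$ is attained, and that it is attained by finitely many patterns when $\theta=1$.

Let $\theta=0$. Domination is transitive and increases $k$, so every optimal pattern lies in $\mathcal C^\star$ or is dominated by one of its members. Suppose that all $c_\nu$ belong to $\mathcal C^\star$. Then $c'$ is optimal. Fix $M$ for which (11) holds for $c'$, and fix a large $\nu$. If $M'$ is large, then $U(c_\nu,M')\subseteq U(c',M)$. On this set, (11) and $Q(\mathbf i)\ge Q(c')$ give
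$$\mathbb P(A_{\mathbf i})\le Ca^{-m(c')}e^{-a^2Q(c')}.$$
Letting $M'\to\infty$ yields the same bound for $\mathbb P(Y_{c_\nu}>au)$. By (8), $m(c')\le m(c_\nu)$. So $c'$ dominates $c_\nu$, a contradiction. ∎

We next show that, given $A_{\mathbf i}$, exceedances occur only at high sites. We work under one of two conditions:

- **(A)** $u_j>\sqrt{2\theta}$ for all $j$;
- **(B)** $a_n=\sqrt{\log n}$, $u_j\ge\sqrt2$ for all $j$, and $r(s)=O(1/\log s)$.

For $\mathbf i\in U_n(c,M)$, let $\Omega_{\mathbf i}$ be the event that $X^{(j)}_{t'}>a_nu_j$ for some $(t',j)\in[n]\times[d]$ that is not of the form $(s_p+t,j)$ with $(p,t,j)$ high.

**Proposition 1** (No further exceedances). *Assume (A) or (B), and let $Q(c)<\infty$. For all sufficiently large $M$,*
$$\max_{\mathbf i\in U_n(c,M)}\mathbb P(\Omega_{\mathbf i}\mid A_{\mathbf i})\to0.\tag{13}$$
*Under (A), the maximum is $O(e^{-\delta a_n^2})$ for some $\delta>0$. Under either condition, for large $n$,*
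$$\sum_{\mathbf i\in U_n(c,M)}\mathbb P(A_{\mathbf i})\le CP_n.\tag{14}$$

*Proof.* We first treat times far from $s_1,\dots,s_k$. By the lower bound in (11), there is $C_1$ such that $\mathbb P(|\xi|>C_1a)\le e^{-a^2}\mathbb P(A_{\mathbf i})$. If $t'$ is at distance $\ell$ from $\{s_1,\dots,s_k\}$, regression gives
$$X^{(j)}_{t'}=\langle\beta,\xi\rangle+G,\qquad|\beta|\le Cr(\ell-C),$$
where $G$ is centred Gaussian, independent of $\xi$, and has variance at most $1$. The event $A_{\mathbf i}$ is determined by $\xi$. Hence, for large $L$, the conditional probability of an exceedance at distance more than $L$ is at most
$$e^{-a^2}+2k\sum_{j=1}^d\sum_{L<\ell\le n}\Psi\big(a[u_j-Cr(\ell-C)]\big).$$

If $u_j>\sqrt{2\theta}$, choose $L$ so that the bracket exceeds some $u'>\sqrt{2\theta}$. The inner sum is then at most $ne^{-a^2u'^2/2}=O(e^{-\delta a^2})$.

If $u_j=\sqrt2$ and (B) holds, choose $L$ so that the bracket exceeds $6/5$. The terms with $\ell\le\sqrt n$ contribute at most $n^{1/2-18/25}$. For $\ell>\sqrt n$ we have $r(\ell-C)\le C/a^2$, so these terms contribute at most $n\Psi(\sqrt2a-C/a)=O(1/a)$.

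With $L$ fixed, it remains to treat finitely many sites $(p,t,j)$ that are not high and have $|t|\le L$. For such a site, put $\eta=u_j-\mathbb E[HY^{(j)}_{p,t}]>0$. Apply the Chernoff bound to $A_{\mathbf i}\cap\{X^{(j)}_{s_p+t}>au_j\}$ with weights $(w,\eta)$. As $M\to\infty$, the coefficient of $-a^2$ in the exponent tends uniformly to
$$Q(c)+\eta\big(u_j-\mathbb E[HY^{(j)}_{p,t}]\big)-\tfrac12\eta^2=Q(c)+\tfrac12\eta^2.$$
Comparison with the lower bound in (11) shows that, for large $M$, the conditional probability is $O(e^{-\delta a^2})$. This proves (13) and the stated rate.

Finally, let $\mathcal N=\sum_{\mathbf i\in[n]^d}\mathbf 1_{A_{\mathbf i}}$. Then
$$P_n=\mathbb P(\mathcal N\ge1)=\sum_{\mathbf i\in[n]^d}\mathbb E[1/\mathcal N;A_{\mathbf i}].$$
Outside $\Omega_{\mathbf i}$, the count $\mathcal N$ is at most the $d$-th power of the number of high sites. So (13) implies (14). ∎

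**Theorem 1** (Leading order and reduction to finite windows). *On either scale, let $u>0$ satisfy $u_j\ge\sqrt{2\theta}$ for all $j$. Then $a_n^{-2}\log P_n\to J(u)$. Under (A), there are $L,\delta>0$ such that*
$$P_n=\big(1+O(e^{-\delta a_n^2})\big)\sum_{\mathbf i\in[n]^d}\mathbb P(A_{\mathbf i}\cap A^L_{\mathbf i}).\tag{15}$$
*Here $A^L_{\mathbf i}$ is the event that $X^{(j)}_{i_j}\ge X^{(j)}_t$ for all $j$ and all $t\in[n]$ within distance $L$ of $\{i_1,\dots,i_d\}$.*

*Proof.* Fix $\varepsilon>0$. For each $c$, choose $b<Q(c)$ with $\theta k(c)-b\le J+\varepsilon$, and take $M_c$ from (12). Lemma 2(a) and the union bound give $P_n\le e^{a^2(J+\varepsilon+o(1))}$.

Under (A), the matching lower bound follows by applying (14) and (11) to an optimal pattern and letting $M\to\infty$. If some $u_j=\sqrt2$ in Case 1, apply this lower bound to $(1+\varepsilon)u$. That multiplies all costs by $(1+\varepsilon)^2$, and we let $\varepsilon\downarrow0$.

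For (15), start from the identity
$$P_n=\sum_{\mathbf i\in[n]^d}\mathbb P(A_{\mathbf i},I^\star=\mathbf i).\tag{16}$$
If $Q(c)<\infty$, take $M_c$ from Proposition 1. Otherwise take it from (12), with $\theta k(c)-b<J-1$. Pass to a finite cover, and let $L$ exceed $|t|$ for all high sites $(p,t,j)$ of its finite-cost patterns.

On a set $U_n(c,M_c)$ of finite cost, the summands in (15) and (16) differ by at most $\mathbb P(A_{\mathbf i}\cap\Omega_{\mathbf i})$. These differences add up to $O(e^{-\delta a^2}P_n)$ by Proposition 1. The sets of infinite cost contribute at most $e^{a^2(J-1+o(1))}$ to either sum. ∎

**Remark 1** (Thresholds below $\sqrt2$). In Case 1, coordinates with $u_j<\sqrt2$ can be deleted. It suffices to consider $0<u_j<\sqrt2$. Fix $\eta>0$ with $u_j+\eta<\sqrt2$. Take $\varepsilon$ so small that $v=(u_j+\eta)/\sqrt{1-\varepsilon}<\sqrt2$, and an integer $M$ with $r(M)\le\varepsilon$.

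By Slepian's inequality [13], raising correlations makes the maximum of standard normal variables stochastically smaller. Comparing $X^{(j)}_M,X^{(j)}_{2M},\dots$ with variables of constant correlation $\varepsilon$ gives
$$\mathbb P(\bar X_n^{(j)}\le u_ja)\le\Psi(\eta a/\sqrt\varepsilon)+(1-\Psi(va))^{\lfloor n/M\rfloor}=O(n^{-\eta^2/(2\varepsilon)}).$$
As $\varepsilon$ is arbitrarily small, this is smaller than every power of $n$. By Theorem 1, deleting these coordinates changes $P_n$ by a factor $1+o(1)$. If no coordinate remains, then $P_n\to1$.

To evaluate the terms of (16), we need the hypothesis $a\Delta h\to0$ of Lemma 1(a). The next lemma shows that, for an optimal pattern, this hypothesis does not involve the autocovariances.

**Lemma 3** (Blocks interact only through cross-covariances). *Assume (A), and let $c$ be optimal. Then each entry of $\Delta h$ is a fixed finite linear combination of terms $R_{jl}(s_q-s_p+t)$ with $j\ne l$ and $p\ne q$.*

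*Proof.* Write $H=\sum_pH_p$, where $H_p$ is built from the $p$-th copy of $X$. By independence, $H_p$ is the unique minimiser in (3) for the block $B_p$ alone.

Fix $q$, and let $B_q'$ be the set of $l\in B_q$ for which no site $(p,t,l)$ with $p\neq q$ is high. Move every $l\in B_q\setminus B_q'$ to another block $p$, at a lag $t$ for which $(p,t,l)$ is high, and renormalise the lags. The blocks $p\ne q$ keep their costs, because $H_p$ remains feasible.

If $B_q'$ were empty, the move would remove one block and lower the cost by $\frac12\mathbb E[H_q^2]\ge\frac12\min_lu_l^2>\theta$. This contradicts optimality. So $B'_q$ is non-empty, and optimality forces its cost to equal $\frac12\mathbb E[H_q^2]$. Hence $H_q$ is also the minimiser for $B_q'$, and it is a linear combination of the $Y^{(l)}_{q,\tau_l}$ with $l\in B_q'$.

The $p$-th block of $\Delta h$ is the covariance between the $p$-th block of $\xi$ and $\sum_{q\ne p}H_q$, where $H_q$ is now evaluated on $X_{s_q+\cdot}$. It thus involves only terms $R_{jl}(s_q+\tau_l-s_p-t)$ with $(p,t,j)$ high, $q\ne p$ and $l\in B'_q$. The definition of $B_q'$ gives $j\ne l$. ∎

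Put
$$\mu_n(c,\mathbf i)=a_n^{-m(c)}\exp\{-a_n^2Q(c)+a_n^2V_c(\mathbf i)\}.$$

**Proposition 2** (The maxima occur at prescribed times). *Let $c$ be optimal, and let $\mathbf i=\mathbf i(n)\in U_n(c,M_n)$ with $M_n\to\infty$ and $s_p+t\in[n]$ for all high sites $(p,t,j)$. Assume either (B) with $M_n=\sqrt n$, or (A) together with*
$$a_nR_{jl}(s_q-s_p+t)\to0\qquad\text{for all }j\ne l,\ p\ne q,\ t\in\mathbb Z.$$
*Then*
$$\mathbb P(A_{\mathbf i})\sim\kappa(c)\mu_n(c,\mathbf i),\qquad\mathbb P(A_{\mathbf i},I^\star=\mathbf i)=(K(c)+o(1))\mu_n(c,\mathbf i).$$

*Proof.* We have $\Delta\to0$ by (1). Also $a\Delta h\to0$: under (B) because $\|\Delta\|=O(a^{-2})$, and under (A) by Lemma 3. So (5) applies to both $D$ and $D'$. Up to null sets,
$$\{\xi\in aD'\}\setminus\Omega_{\mathbf i}\ \subseteq\ A_{\mathbf i}\cap\{I^\star=\mathbf i\}\ \subseteq\ \{\xi\in aD'\}\ \subseteq\ A_{\mathbf i}.$$
The claims now follow from (10) and (13). ∎

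These ingredients give our main result.

**Theorem 2** (Sharp asymptotics on the right scale). *Let $a_n=\sqrt{\log n}$, and assume one of the following:*

*(i) all $u_j>\sqrt2$, and $R_{jl}(t)=o(1/\sqrt{\log|t|})$ for $j\ne l$;*

*(ii) all $u_j\ge\sqrt2$, and $r(s)=O(1/\log s)$.*

*Then*
$$P_n\sim n^{J(u)}\sum_{c\in\mathcal C^\star}\frac{K(c)Z_n(c)}{(\log n)^{m(c)/2}},\qquad Z_n(c)=n^{-k(c)}\sum_{\mathbf i\in U_n(c,\sqrt n)}n^{V_c(\mathbf i)}.\tag{17}$$
*Moreover, the law of $I^\star$ given $\{\bar X_n>a_nu\}$ is within $o(1)$ in total variation of the probability distribution proportional to*
$$\nu_n(\mathbf i)=\sum_{c\in\mathcal C^\star}K(c)\mu_n(c,\mathbf i)\mathbf 1\{\mathbf i\in U_n(c,\sqrt n)\}.$$

*Proof.* The total mass of $\nu_n$ is the right side of (17). By (16), it suffices to prove that
$$\sum_{\mathbf i\in[n]^d}\big|\mathbb P(A_{\mathbf i},I^\star=\mathbf i)-\nu_n(\mathbf i)\big|=o(P_n).\tag{18}$$
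For $c\in\mathcal C^\star$, call $\mathbf i$ *good for $c$* if $\mathbf i\in U_n(c,\sqrt n)$ and $s_p+t\in[n]$ for all high sites. For large $n$, the sets $U_n(c,\sqrt n)$ with $c\in\mathcal C^\star$ are disjoint. Indeed, $j$ and $l$ share a block exactly when $|i_j-i_l|\le\sqrt n/2$.

**Vectors that are not good.** Choose $M_c$ from (12), with $b>k(c)-J$ if $c$ is not optimal and $b=Q(c)-\frac14$ if it is. Take a finite cover from Lemma 2(a).

Each non-optimal pattern in the cover contributes $O(n^{J-\delta})$ to $\sum\mathbb P(A_{\mathbf i})$, for some $\delta>0$. For an optimal $c$, only $O(n^{k(c)-1/2})$ elements of $U_n(c,M_c)$ fail to be good, and they contribute $O(n^{J-1/4})$. Since $V_c\to0$ uniformly on $U_n(c,\sqrt n)$, the vectors that are not good have $\nu_n$-mass at most $n^{J-1+o(1)}$. All these terms are $o(P_n)$, because $P_n=n^{J+o(1)}$ by Theorem 1.

**Good vectors.** Under (i) or (ii), Proposition 2 applies to every sequence of vectors that are good for $c$. Its conclusions therefore hold uniformly over such vectors. Their contribution to (18) is $o(1)\sum_{\mathbf i\text{ good}}\mu_n(c,\mathbf i)$. Since $\kappa(c)>0$, Proposition 2 and (14) give
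$$\sum_{\mathbf i\text{ good}}\mu_n(c,\mathbf i)\le C\sum_{\mathbf i\text{ good}}\mathbb P(A_{\mathbf i})\le CP_n.\tag{19}$$
This proves (18). ∎

The factor $Z_n(c)$ has a limit under a regularity assumption, which we state for both scales:
$$a_n^2R_{jl}(t_n)\to\Gamma_{jl}(x)\in\mathbb R\quad\text{whenever }j\ne l\text{ and }t_n/n\to x\in(-1,1)\setminus\{0\}.\tag{20}$$
Given (20), define
$$W_c(x)=\sum_{j,l:\,p(j)<p(l)}w_jw_l\Gamma_{jl}(x_{p(l)}-x_{p(j)}),\qquad Z(c)=\int_{[0,1]^{k(c)}}e^{W_c(x)}\,dx.$$

**Corollary 1** (Power-logarithmic form). *In Theorem 2, suppose also that $R_{jl}(t)\log t$ has a finite limit as $t\to+\infty$, for all $j\ne l$. Then, with $b=\min_{c\in\mathcal C^\star}m(c)$,*
$$P_n\sim K\,n^{J(u)}(\log n)^{-b/2},\qquad K=\sum_{c\in\mathcal C^\star:\,m(c)=b}K(c)Z(c)\in(0,\infty).$$
*If all these limits are zero, then $Z(c)=1$.*

*Proof.* Since $R_{jl}(-t)=R_{lj}(t)$, condition (20) holds, and $V_c\log n$ is bounded on $U_n(c,\sqrt n)$. Bounded convergence gives $Z_n(c)\to Z(c)>0$. Positivity of $K$ follows from (19). ∎

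We can now answer the two questions of [8]. For $d=2$ and $|\rho|<1$, write
$$Q_1=\frac{u_1^2-2\rho u_1u_2+u_2^2}{2(1-\rho^2)},\qquad K_1=\frac{(1-\rho^2)^{3/2}}{2\pi(u_1-\rho u_2)(u_2-\rho u_1)},\qquad K_2=\frac1{2\pi u_1u_2}.$$

**Corollary 2** (Independent bivariate vectors). *Let the $X_i$ be independent and bivariate with correlation $\rho\in(-1,1)$. Let $a_n=\sqrt{\log n}$ and $u_1\ge u_2>\sqrt2$.*

*If $u_2<\rho u_1$, then $P_n\sim n^{1-u_1^2/2}/(u_1\sqrt{2\pi\log n})$. If $u_2=\rho u_1$, the same holds with an extra factor $\frac12$. If $u_2>\rho u_1$, then*
$$P_n\sim\frac{K_1n^{1-Q_1}+K_2n^{2-|u|^2/2}}{\log n}.$$
*If in this last case $1-Q_1=2-|u|^2/2$, then*
$$\mathbb P(I^\star_1\ne I^\star_2\mid\bar X_n>a_nu)\to\frac{K_2}{K_1+K_2}\in(0,1).$$

*Proof.* Let $c_1$ be the one-block pattern with zero lags, and let $c_2$ be the two-block pattern. Every other pattern has one block and cost $|u|^2/2=Q(c_2)$, so it is not optimal. All $V_c$ vanish on $U_n(c,\sqrt n)$.

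If $u_2\le\rho u_1$, then $Q(c_1)=u_1^2/2$. Only $c_1$ is optimal, and only its marked sites are high, so $K(c_1)=\kappa(c_1)$. Given that the first coordinate of $Y_{c_1}$ exceeds $au_1$, the second exceeds $au_2$ with probability tending to $1$ if $u_2<\rho u_1$, and to $\frac12$ if $u_2=\rho u_1$. This identifies the constants in (8).

If $u_2>\rho u_1$, then (9) applies to $c_1$ and $c_2$ and gives $K_1$ and $K_2$. The claims follow from Theorem 2. ∎

For instance, $\rho=\frac12$ and $u_1=u_2=\sqrt3$ give equal exponents and the limit $2/(2+3\sqrt3)$.

**Example 1** (The rate in (i) cannot be relaxed). Let $d=2$, $u_1,u_2>\sqrt2$ and $0<|\gamma|<1/(u_1u_2)$. Take $R_{11}=R_{22}=f$ and $R_{12}=R_{21}=\gamma f$, where
$$f(t)=(1+\log(1+|t|))^{-\beta}.$$
This is a covariance function by Pólya's criterion. Choosing $w=u$ in (3) shows that one-block patterns cost at least $|u|^2/2-|\gamma|u_1u_2$. So only $c_2$ is optimal, and (9) applies to it. For $\beta>\frac12$, Theorem 2 and dominated convergence give
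$$P_n\sim K_2\,n^{2-|u|^2/2}(\log n)^{-1}\exp\{\gamma u_1u_2(\log n)^{1-\beta}\}.$$

Now let $\beta=\frac12$, and put $\rho=R_{12}(i_2-i_1)$. Savage's bound [12] states that the upper orthant probability at $x$ is at most the density at $x$ divided by $\prod_j(\Sigma^{-1}x)_j$, whenever $\Sigma^{-1}x>0$. Uniformly on $U_n(c_2,\sqrt n)$, it gives $\mathbb P(A_{\mathbf i})\le(K_2+o(1))n^{-Q_1}/\log n$, where
$$Q_1=\tfrac12|u|^2-\rho u_1u_2+\tfrac12\rho^2|u|^2+O(|\rho|^3).$$
Here $\rho^2\log n\ge\gamma^2-o(1)$ and $\rho^3\log n\to0$. The other index vectors are negligible as in the proof of Theorem 2, since that step uses only (1). Hence the ratio of the left side of (17) to its right side has upper limit at most $e^{-\gamma^2|u|^2/2}<1$.

## 3. Large-scale asymptotics

Let $a_n\gg\sqrt{\log n}$ and $u>0$, so that (A) holds. Theorem 1 gives the leading order
$$a_n^{-2}\log P_n\to-Q^\star,\qquad Q^\star=\min_cQ(c).$$
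There may now be infinitely many optimal patterns, but only the finitely many undominated ones matter. Put
$$T_n(c)=n^{k(c)}a_n^{-m(c)}e^{-a_n^2Q^\star}.$$

**Theorem 3** (Sharp asymptotics on large scales). *Let $a_n\gg\sqrt{\log n}$ and $u>0$, and assume (20). Then $0<Z(c)<\infty$ for all $c\in\mathcal C^\star$, and*
$$P_n\sim\sum_{c\in\mathcal C^\star}K(c)Z(c)T_n(c).\tag{21}$$
*For large fixed $M$, the events $\{I^\star\in U(c,M)\}$ with $c\in\mathcal C^\star$ are disjoint. Given $\{\bar X_n>a_nu\}$, their probabilities equal $K(c)Z(c)T_n(c)/P_n+o(1)$. If $K(c)>0$, then, given $\{\bar X_n>a_nu,\ I^\star\in U(c,M)\}$, the rescaled block positions $(s_p/n)_{p\le k(c)}$ converge in law to the density $e^{W_c}/Z(c)$.*

*Proof.* Take $M$ so large that (11) and Proposition 1 apply to all $c\in\mathcal C^\star$, and so that the sets $U(c,M)$, $c\in\mathcal C^\star$, are disjoint. Write $T_n=\sum_{c\in\mathcal C^\star}T_n(c)$.

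**A uniform bound.** Every $Q(\mathbf i)$ is the cost of a pattern, so $Q(\mathbf i)\ge Q^\star$. For every optimal $c$ and a sufficiently large $M_c$, (11) therefore gives
$$\mathbb P(A_{\mathbf i})\le Cn^{-k(c)}T_n(c)\qquad(\mathbf i\in U(c,M_c)).\tag{22}$$
For $c\in\mathcal C^\star$ we take $M_c=M$.

**The error terms.** For non-optimal $c$, choose $M_c$ from (12) with $b>Q^\star$. Take a finite cover from Lemma 2(a). A non-optimal pattern contributes at most $n^de^{-a^2b}=o(T_n)$ to (16). An optimal pattern outside $\mathcal C^\star$ is dominated by some $c'\in\mathcal C^\star$, so by (22) it contributes $O(T_n(c')/n)$. Thus the vectors outside $\bigcup_{c\in\mathcal C^\star}U_n(c,M)$ contribute $o(T_n)$.

**The main terms.** Fix $c\in\mathcal C^\star$, and let $x\in(0,1)^k$ have distinct coordinates. Let $\mathbf i_n(x)$ be the index vector with block positions $s_p=\lceil nx_p\rceil$. By (20), Proposition 2 applies to it, and $a_n^2V_c(\mathbf i_n(x))\to W_c(x)$. Hence, with $\mathbf i=\mathbf i_n(x)$,
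$$\frac{n^k\,\mathbb P(A_{\mathbf i})}{T_n(c)}\to\kappa(c)e^{W_c(x)},\qquad\frac{n^k\,\mathbb P(A_{\mathbf i},I^\star=\mathbf i)}{T_n(c)}\to K(c)e^{W_c(x)}.\tag{23}$$
By (22), both ratios are bounded uniformly over $U_n(c,M)$. In particular $e^{W_c}$ is bounded almost everywhere, so $0<Z(c)<\infty$.

A sum over $U_n(c,M)$ is $n^k$ times the integral of the corresponding step function of $x$. For continuous $\phi$ on $[0,1]^k$, bounded convergence thus gives
$$\frac1{T_n(c)}\sum_{\mathbf i\in U_n(c,M)}\phi(s/n)\,\mathbb P(A_{\mathbf i},I^\star=\mathbf i)\to K(c)\int_{[0,1]^k}\phi\,e^{W_c}\,dx.\tag{24}$$

**Conclusion.** Taking $\phi=1$ shows that (21) holds up to an additive error $o(T_n)$. The first limit in (23), bounded convergence and (14) give $T_n=O(P_n)$, so this error is $o(P_n)$. The statements about $I^\star$ follow from (24). ∎

For finite-range sequences, (20) holds with $\Gamma=0$ for every $a_n$. In particular, for independent bivariate vectors with $u_1\ge u_2>\rho u_1$ and $|\rho|<1$,
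$$P_n\sim a_n^{-2}\big(K_1ne^{-a_n^2Q_1}+K_2n^2e^{-a_n^2|u|^2/2}\big).$$
Some of these constants differ from those printed in Theorem 4 of the arXiv version of [8]. As a check, take $\rho=0$ and $u_1=u_2$. The two maxima are then independent, which confirms the constant $K_2$ rather than $K_2/2$.

**Example 2** (Repelling maxima). Let $R(t)=(1+|t|)^{-\beta}\Sigma$, where $\beta>0$ and $\Sigma$ is a correlation matrix with negative off-diagonal entries. Take $a_n^2=n^\beta$. Choosing $w=u$ in (3) shows that the pattern with $d$ blocks is the only optimal one, and (9) applies to it. Theorem 3 gives
$$P_n\sim\prod_{j=1}^d\big(n\Psi(a_nu_j)\big)\int_{[0,1]^d}\exp\Big\{-\sum_{j<l}\frac{|\Sigma_{jl}|u_ju_l}{|x_j-x_l|^\beta}\Big\}\,dx.$$
Given the rare event, $I^\star/n$ converges in law to the density proportional to this integrand. The times of the $d$ maxima therefore form a Riesz gas.
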